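# A PCP Theorem on Three Pages and the Hardness of *k*-Layer Planar Routing

Claude

*Autonomous unpublished manuscript*

**Abstract:** The topological planar routing problem asks for the largest set of nets that can be routed on $k$ layers without crossings. It is a maximum $k$-coverage problem, and the greedy algorithm solves it within a factor of $1-1/e$. We show that, unless P = NP, it has no polynomial time approximation scheme for any fixed $k\ge3$, even with unit weights. The reason is a general one: the PCP theorem holds, with constant alphabet and constant gap, for constraint graphs of bounded degree that are embedded in three pages or laid out in two queues. Maximum independent set on these graphs therefore has no approximation scheme either, unless P = NP, although it has one on two pages and on one queue. Finally, for every $\epsilon>0$ there is a number of pages $p$ such that maximum $k$-coverage, with $k$ part of the input, is NP-hard to approximate within $1-1/e+\epsilon$ when its incidence graph has $p$ pages.

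## INTRODUCTION

Hochbaum and Pathria [20] showed that $k$ greedy choices from a class of subsets cover at least a fraction $1-1/e$ of the optimal weight. Feige [17] proved that this ratio is best possible for arbitrary set systems, unless P = NP. His theorem does not address the structured classes that motivated the analysis. A central example in [20], in which one subset is easy to choose and several are not, is the topological planar routing problem:

INSTANCE: A set of weighted *nets*, which are chords of a circle with distinct ends, and a number of layers $k$.

OPTIMIZATION PROBLEM: Assign nets of greatest possible total weight to the layers, so that no two nets on one layer cross.

Equivalently, one seeks a heaviest $k$-colorable induced subgraph of a circle graph. The problem is polynomial for one layer [25] and NP-hard for more [11]. The greedy guarantee for it also appears in [10]. Deciding whether *all* nets can be routed is NP-complete for $k\ge4$ [26], and a polynomial algorithm for $k=3$ was recently given in [23]. We know of no earlier result that excludes an approximation scheme for any fixed $k$.

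The obstacle is a basic one. A *$p$-page embedding* of a graph places its vertices on a circle and divides its edges, drawn as chords, into $p$ noncrossing sets. A solution on $k$ layers is such an embedding. There are only $2^{O(pn)}$ graphs with $p$ pages on $n$ given points, so a reduction cannot copy an arbitrary sparse graph at constant cost per edge. Every graph has a three-page subdivision with $O(\log n)$ new vertices per edge [16], but this shrinks a constant gap to order $1/\log n$.

We overcome the obstacle by constructing a probabilistically checkable proof (PCP) that respects an ordering from the start. Our results are as follows.

1. For a fixed alphabet and a fixed $\epsilon>0$, it is NP-hard to distinguish satisfiable systems of binary constraints from systems in which a fraction $\epsilon$ must be violated, even on graphs of bounded degree with three pages, or with two queues. Maximum independent set is NP-hard to approximate within some constant on the same classes (Theorem 2).
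2. There is an $\epsilon>0$ such that, for every fixed $k\ge3$, routing on $k$ layers with unit weights is NP-hard to approximate within $1-\epsilon/k$ (Theorem 3).
3. For every $\epsilon>0$, maximum $k$-coverage with $k$ in the input is NP-hard to approximate within $1-1/e+\epsilon$ on set systems whose incidence graph has a number of pages depending only on $\epsilon$ (Theorem 4).

PCPs on prescribed graphs have been studied before. Routing places them on de Bruijn graphs at a logarithmic loss in the gap (see Dinur and Meir [12]), and Bafna et al. [4] place them on high-dimensional expanders. The closest work on layouts concerns expansion. Bourgain and Yehudayoff [9] constructed expanders from a bounded number of increasing maps, and Dujmović, Sidiropoulos, and Wood [14] derived expanders with three pages and with two queues. Such graphs rule out algorithms based on small separators, but do not by themselves imply hardness.

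Our construction follows the plan of the original proof of the PCP theorem [1, 2]. What is new is that all queries are made by cyclic shifts of a bounded number of coordinates. The ideas we borrow are credited where they are used.

Section 1 proves a PCP theorem for ordered graphs. Section 2 applies it to pages, queues, and routing. Section 3 returns to the greedy bound, and Section 4 is a summary.

## 1. A PCP THEOREM FOR ORDERED GRAPHS

### 1.1. Width and Monotone Expanders

Products of linearly ordered sets are always ordered lexicographically. Let $A$ and $B$ be finite ordered sets. A relation in $A\times B$ is *increasing* if its pairs can be listed so that both coordinates strictly increase. The *width* of a relation is the least number of increasing relations into which it can be partitioned. An optimal partition is a minimum chain cover, so it can be found in polynomial time.

The width of a digraph with ordered vertices is the width of its arc set. A digraph of width $D$ has degrees at most $2D$.

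LEMMA 1:

(a) Width does not grow on passing to a subrelation or to the inverse, and is subadditive under unions.

(b) The composition, and the Cartesian product, of relations of widths $D$ and $D'$ have width at most $DD'$.

(c) If $E\subseteq A\times B$ has width $D$, then the projections $E\to A$ and $E\to B$ have width at most $D$.

PROOF: Subrelations, inverses, compositions, and products of increasing relations are increasing. Both projections are increasing on each increasing subrelation of $E$. □

We use the following theorem of Bourgain and Yehudayoff. Their relation is obtained by discretizing a fixed finite family of Möbius maps. For bounded $N$ the complete relation serves.

FACT 1 ([9]): There are constants $D_0$ and $\kappa>0$ such that, for every $N$, a loopless relation $M_N$ on $\{0,\dots,N-1\}$ with the following properties can be constructed in time polynomial in $N$. It has width at most $D_0$. For every set $A$ with $|A|\le N/2$, at least $\kappa|A|$ of its pairs $(x,y)$ have $x\in A$ and $y\notin A$.

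LEMMA 2: For any function $f$ on $\{0,\dots,N-1\}$, the number of pairs $(x,y)\in M_N$ with $f(x)\ne f(y)$ is at least $\frac{\kappa N}{2}\Pr[f(u)\ne f(v)]$, where $u$ and $v$ are independent and uniform.

PROOF: Let the largest level set of $f$ have size $(1-\theta)N$. Applying Fact 1 to the other level sets gives at least $\kappa\theta N$ such pairs. The probability is at most $2\theta$. □

A *constraint graph* is a loopless digraph in which each arc carries a set of permitted pairs of labels from an alphabet $\Sigma$. Our aim in this section is to obtain a constant gap on constraint graphs of bounded width.

### 1.2. Sheared Verifiers

Let $\Omega=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_c}$, where $\mathbb Z_N$ is ordered as $0<1<\dots<N-1$. A *shear* is a map $S:\Omega\to\Omega$ of the form

$$(Sr)_j=r_j+h_j(r_1,\dots,r_{j-1})\pmod{N_j},\qquad j=1,\dots,c,$$

where the $h_j$ are arbitrary functions with values in $\{0,\dots,N_j-1\}$.

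LEMMA 3: A shear is a bijection of width at most $2^c$.

PROOF: The coordinates of $r$ can be recovered from $Sr$ one at a time. Classify the points $r$ by the set of $j$ for which $r_j+h_j\ge N_j$. Let $r<r'$ be in the same class, and let them first differ in coordinate $j$. Their images agree before coordinate $j$, and the same integer is added to $r_j$ and to $r'_j$. Hence $Sr<Sr'$. □

A *sheared verifier* of dimension $c$, with $q$ queries and *length* $s$, consists of the following, all listed explicitly.

- A set $\Omega$ as above, whose elements are called *seeds*.
- At most $q$ *tables*. A table $T$ stands for a function $\Omega\to\{0,1\}^s$ that may depend only on the coordinates in a prescribed set $J_T$.
- For $i=1,\dots,q$, a table $T_i$ and a shear $S_i$. A table may be used several times.
- For each seed $r$, a Boolean circuit $C_r$ with at most $s$ gates, each of fan-in at most two.

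A *proof* is a choice of the functions. It is accepted at $r$ if

$$C_r\big(T_1(S_1r),\dots,T_q(S_qr)\big)=1.$$

The *gap* of the verifier is the least fraction of rejecting seeds, over all proofs. Entries may encode elements of other finite sets, with invalid strings read as a default element. We may always increase $s$ by padding.

A 3SAT formula of size $n$ is a sheared verifier with one seed, one query, and length $O(n)$. Its gap is 0 or 1. We shall reduce the length to a constant in three steps.

Each step appends new coordinates $u$ to the seed. If $S$ is an old shear and $S'_r$ is a shear of the new coordinates for each $r$, then $(r,u)\mapsto(Sr,S'_ru)$ is again a shear. Each old table $T$ is replaced by a table $T'$ that depends on $J_T$ and on the *last* new coordinate. Thus $T'(r,\cdot)$ is a function of one variable, meant to encode $T(r)$. Any fixed decoding rule applied to these functions yields a legitimate old proof.

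Call a transformation of verifiers *faithful* if it has three properties:

- It preserves gap 0.
- The new gap is at least a positive constant times the old gap.
- This constant, and upper bounds on the new dimension and number of queries, depend only on $c$ and $q$.

The constants in the $O(\cdot)$ notation below may also depend on $c$ and $q$.

### 1.3. Shortening the Entries

Distances between functions are relative Hamming distances, and degrees are total degrees. Let $F$ be a prime field and fix $d$. For a function $f$ on $F^m$, let $\delta(f)$ be the average, over $x,y\in F^m$, of the distance of $t\mapsto f(x+ty)$ from the polynomials of degree at most $d$.

FACT 2 (Low degree test [1]): There are constants $A_0$ and $0<\delta_0\le1/20$ such that the following holds whenever $|F|\ge A_0d^3$. If $f:F^m\to F$ has $\delta(f)\le\delta\le\delta_0$, then $f$ is within $2\delta$ of a polynomial of degree at most $d$.

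We take $A_0\ge10$.

LEMMA 4: Fact 2 holds for functions $f:F^m\to F^b$, with $4\delta$ in place of $2\delta$.

PROOF: For each $\lambda\in F^b$, the function $\lambda\cdot f$ is within $2\delta$ of a polynomial $P_\lambda$ of degree at most $d$. The polynomials $P_{\lambda+\mu}$ and $P_\lambda+P_\mu$ agree on a fraction at least $1-6\delta>d/|F|$ of the points, so they are equal. Hence $P_\lambda=\lambda\cdot P$ for a vector $P$ of polynomials. Wherever $f\ne P$, at least half of all $\lambda$ have $\lambda\cdot f\ne\lambda\cdot P$. Averaging over $\lambda$ completes the proof. □

Translations of $F^m$ shift $m$ coordinates, which is too many for a sheared verifier. We instead identify $F^m$ with a field and use its cyclic multiplicative group, as in the study of locally testable cyclic codes [3]. The certificate of vanishing used below is that of [7].

LEMMA 5: There is a faithful transformation, running in time polynomial in $|\Omega|$ and $s$, that reduces the length from $s$ to $(\log s)^{O(1)}$ and multiplies $|\Omega|$ by $s^{O(1)}$.

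PROOF: Assume $s\ge4$, and put $\gamma=\min\{\delta_0/2,1/100\}$. Let $h=\lceil\log_2s\rceil$, let $m$ be least with $h^m\ge s$, and let $d=6mh$. Choose a prime field $F$ with $Ad^3\le|F|\le2Ad^3$, where $A=\max\{A_0,6/\gamma\}$. Let $H=\{0,\dots,h-1\}\subseteq F$.

Identify $F^m$, as a vector space, with the field $K$ of order $|F|^m$. Since $|F|=h^{O(1)}$ and $h^m<hs$, we have $|K|=s^{O(1)}$. So $K$ and its discrete logarithms can be tabulated by exhaustive search.

*Arithmetization.* Fix an old seed $r$. Express the acceptance of $C_r$ by a 3CNF formula in $q+1$ blocks of variables, each block indexed by $H^m$. Blocks $1,\dots,q$ hold the answers to the queries, and block 0 holds the values of the gates.

A clause has a *type* $\tau=(i_1,i_2,i_3,b_1,b_2,b_3)$ and a *position* $x=(x_1,x_2,x_3)\in H^{3m}$. It states that, for some $j$, variable $x_j$ of block $i_j$ equals $b_j$. Let $I_\tau$ be the polynomial, of degree less than $h$ in each variable, that restricts on $H^{3m}$ to the indicator of the positions of clauses of type $\tau$.

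Put $Z(\xi)=\prod_{\zeta\in H}(\xi-\zeta)$, and write $\xi_1,\dots,\xi_{3m}$ for the coordinates of $x\in K^3$ over $F$. Consider the identities

$$I_\tau(x)\prod_{j=1}^3\big(f_{i_j}(x_j)-b_j\big)=\sum_{\nu=1}^{3m}Z(\xi_\nu)\,g_{\tau,\nu}(x)\qquad\text{for all }\tau.\tag{1}$$

Suppose that $f_0,\dots,f_q$ interpolate a satisfying assignment and have degree less than $h$ in each variable. Then the left side has degree at most $d$ and vanishes on $H^{3m}$. Successive division by the $Z(\xi_\nu)$ leaves remainder zero, and gives polynomials $g_{\tau,\nu}$ of degree at most $d$ that satisfy (1).

Conversely, suppose that any polynomials satisfy (1). Set variable $x$ of block $i$ to 1 if $f_i(x)=1$, and to 0 otherwise. This assignment satisfies every clause.

*The verifier.* Append five coordinates, in this order:

$$t\in F,\qquad a=(a_1,a_2,a_3)\in K^3,\qquad w_3,\ w_2,\ w_1\in K^*.$$

The set $K^3$ is enumerated arbitrarily as one cyclic coordinate. The group $K^*$ is identified with $\mathbb Z_{|K|-1}$ by the discrete logarithm. Define

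$$x=(w_1,\ w_1w_2,\ w_1w_3),\qquad x'_j=x_j(1+ta_j)\quad(j=1,2,3).$$

The point $x$ is uniform in $(K^*)^3$.

The tables $T'$ have entries in $F$. There are three more tables: $T'_0$ depends on $(r,w_1)$, $G$ depends on $(r,w_3,w_2,w_1)$, and $L$ depends on everything except $t$. For fixed $r$, write

$$f_0=T'_0(r,\cdot),\qquad f_i=T'_i(S_ir,\cdot)\quad(i=1,\dots,q).$$

Regard $G$ as a vector-valued function $g=(g_{\tau,\nu})$ of $x$. An entry of $L$ holds one univariate polynomial of degree at most $d$ for each $f_i$ and each component of $g$. The verifier makes two tests.

(i) Unless some $1+ta_j$ is zero, the polynomials in $L$, evaluated at $t$, must give the values $f_i(x'_1)$ and $g(x')$.

(ii) The identities (1) must hold at $x$.

Reading $f_i$ at $x_1,x_2,x_3$, or $x'_1$ multiplies $w_1$ by a function of earlier coordinates. Reading $g$ at $x'$ multiplies $w_1$ by $1+ta_1$, and multiplies $w_j$ by $(1+ta_j)/(1+ta_1)$ for $j=2,3$. When test (i) is skipped, we read at $x$ in place of $x'$. So all the queries are shears, and there are $O(q)$ of them.

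The values $t$, $I_\tau(x)$, and $Z(\xi_\nu)$ are built into the circuit. The entries and circuits then have size $(\log s)^{O(1)}$. As $t$ varies, $x'$ runs along a line, so the polynomials described above turn an everywhere accepted old proof into an everywhere accepted new one.

*The gap.* Take any new proof, and extend its functions by zero from $K^*$ to $K$ and from $(K^*)^3$ to $K^3$. Decode $T'(r,\cdot)$ by taking a nearest polynomial of degree at most $d$ and reading its bits on $H^m$ as above. Suppose that the old verifier rejects the decoded proof at $r$, while the new verifier, given $r$, rejects with probability at most $\gamma$.

Let $x,y\in K^3$ and $t\in F$ be uniform. Given $x\in(K^*)^3$, the ratios $a_j=y_j/x_j$ are uniform, and $x'=x+ty$. The probability that $x$ or $x+ty$ lies outside $(K^*)^3$ is at most $6/|K|\le\gamma$. Since $L$ does not depend on $t$, test (i) gives $\delta(g)\le2\gamma$ and $\delta(f_i)\le2\gamma$ for all $i$.

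By Lemma 4, each of these functions is within $8\gamma$ of its nearest polynomial. By test (ii), those polynomials satisfy each identity in (1) at a fraction at least $1-2\gamma-4\cdot8\gamma>1/2$ of $K^3$. Both sides have degree at most $4d<|F|/2$, so (1) holds identically. Thus $C_r$ accepts the decoded answers, a contradiction. The new gap is therefore at least $\gamma$ times the old one. □

### 1.4. Entries of Constant Length

FACT 3 (Proofs of proximity [6, 13]): For every $\zeta>0$ there are a constant $q_0$ and a polynomial time algorithm that turns a circuit $C$ into a list of tests with the following properties. Each test reads $q_0$ bits from an input $x$ and an auxiliary string $\pi$ of polynomial length. If $C$ accepts $x$, then all tests accept for some $\pi$. If no accepted input is at distance less than $\zeta$ from $x$, then for every $\pi$ at least half of the tests reject.

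The positions read by these tests have no useful structure. We therefore store each string in a character of a large cyclic group, from which any chosen bit can be read by a shift. The four-point test below is a translation-invariant form of the linearity test of [8].

LEMMA 6: There is a faithful transformation that reduces the length from $s$ to $O(1)$ and multiplies $|\Omega|$ by $2^{s^{O(1)}}$. It runs in time polynomial in $|\Omega|\,2^{s^{O(1)}}$.

PROOF: Fix an explicit binary linear code with $s$ message bits, length $O(s)$, and constant relative distance $\zeta_0>0$ [21]. Let $C_r^*$ accept $q$ strings if they are codewords whose messages are accepted by $C_r$. Apply Fact 3 to $C_r^*$ with $\zeta=\zeta_0/(2q)$.

By padding and repetition, we may suppose that the number of tests is the same for all $r$, and that each codeword and each auxiliary string is stored in $\ell=s^{O(1)}$ bits. Choose constants $\eta,\gamma\in(0,1/10)$ so small that $\theta=\eta^2+4\gamma$ satisfies $50q_0\theta\le1/4$. Choose an integer $Q\ge4\pi/\eta$.

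*The encoding.* Let $P=16^\ell$ and $\chi_\alpha(z)=\exp(2\pi\mathrm i\,\alpha z/P)$. For a string $(a_0,\dots,a_{\ell-1})$, put

$$\alpha=8\sum_ba_b16^b,\qquad c_b=16^{\ell-1-b}.$$

Modulo 1, the number $\alpha c_b/P$ lies in $a_b/2+[0,1/30]$. Hence

$$(-1)^{a_b}\operatorname{Re}\chi_\alpha(c_b)>0.9.\tag{2}$$

Encode the string by the function on $\mathbb Z_P$ that rounds $\chi_\alpha$ to a nearest $Q$th root of unity. The rounding error is at most $\eta/4$.

*The verifier.* Append the index $u$ of a test, followed by $y,y',z\in\mathbb Z_P$. The tables $T'$ have $Q$th roots of unity as entries, and are meant to encode the codewords of the old entries. One more table $T'_0$, depending on $(r,z)$, is meant to encode the auxiliary string. For fixed $r$, write $f_0=T'_0(r,\cdot)$ and $f_i=T'_i(S_ir,\cdot)$. There are two tests.

(i) For $i=0,\dots,q$, we require
$$|f_i(z)f_i(z+y+y')-f_i(z+y)f_i(z+y')|\le\eta.$$

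(ii) Test $u$ must accept. To read bit $b$ of string $i$, compute $\operatorname{Re}\big(f_i(z+c_b)\overline{f_i(z)}\big)$. Return 0 if this is at least $1/2$, return 1 if it is at most $-1/2$, and reject otherwise.

So that each query goes to a fixed table, every shift in (ii) is applied to all $q+1$ functions, and the unneeded answers are ignored. All queries are shears, and the circuits have constant size. By (2), gap 0 is preserved.

*The gap.* Given a function $f$ from $\mathbb Z_P$ to the unit circle, choose $\alpha$ to maximize $|\hat f(\alpha)|$, where $\hat f(\alpha)=\mathbb E f\overline{\chi_\alpha}$. Decode bit $b$ as 0 if $\operatorname{Re}\chi_\alpha(c_b)\ge0$, and as 1 otherwise. For an old table, go on to decode this string to the message of a nearest codeword.

Suppose that the old verifier rejects the decoded proof at $r$. An input accepted by $C_r^*$ must then differ in some block from the chosen nearest codeword. It is therefore at distance at least $\zeta$ from the decoded strings. So at least half of the tests $u$ reject those strings.

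Suppose also that the new verifier, given $r$, rejects with probability at most $\gamma$. The mean square of the difference in (i) is at most $\theta$, and it equals $2-2\sum_\beta|\hat f_i(\beta)|^4$. By Parseval's identity, the chosen frequency has $|\hat f_i(\alpha)|\ge1-\theta/2$. Thus, for some $\lambda$ of modulus 1,

$$\mathbb E|f_i-\lambda\chi_\alpha|^2=2-2|\hat f_i(\alpha)|\le\theta.$$

It follows that $|f_i-\lambda\chi_\alpha|>1/5$ on a fraction at most $25\theta$ of $\mathbb Z_P$.

Given $u$, each of the $2q_0$ points used in (ii) is uniform. With probability at least $3/4$, none of them is exceptional. Every product read is then within $2/5$ of the corresponding $\chi_\alpha(c_b)$, so each reading either rejects or returns the decoded bit. The verifier thus rejects with probability at least $1/2-1/4>\gamma$, a contradiction. □

### 1.5. From Verifiers to Constraint Graphs

We now prove the main result of this section. Its last step replaces each table entry by an expander of copies. That such replacements respect order was observed by Dvir and Wigderson [15].

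THEOREM 1: There are an alphabet $\Sigma$, constants $D$ and $\gamma>0$, and a polynomial time reduction from 3SAT to constraint graphs over $\Sigma$ of width at most $D$, with the following property. If the formula is satisfiable, some labeling satisfies every arc. Otherwise, every labeling violates at least a fraction $\gamma$ of the arcs.

PROOF: Start with a formula of size $n$ and apply Lemma 5 twice. The length becomes $(\log\log n)^{O(1)}$, so Lemma 6 can then be applied in polynomial time. We obtain a sheared verifier with $|\Omega|=n^{O(1)}$ for which $c$, $q$, and the length are bounded by absolute constants. Its gap is 0 if the formula is satisfiable, and at least an absolute constant $\gamma_1>0$ otherwise.

Take one copy of $\Omega$ as *test vertices* $(0,r)$, and one copy $\{(T,r)\}$ for each table $T$. Order the copies one after another. A test vertex is labeled by $q$ entries. A table vertex is labeled by one entry, which we take to be the first component of such a label. There are two kinds of arc.

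- For each query $i$, an arc goes from $(0,r)$ to $(T_i,S_ir)$. It requires that $C_r$ accept the label of its tail, and that the $i$th entry of that label equal the entry at its head. Parallel arcs are merged.
- For each $j\notin J_T$, an arc goes from $(T,r)$ to $(T,r')$ whenever $r$ and $r'$ differ only in coordinate $j$ and $(r_j,r'_j)\in M_{N_j}$. It requires equal entries.

By Lemmas 1 and 3 and Fact 1, the width is bounded. In particular, there are $O(|\Omega|)$ arcs. An everywhere accepted proof satisfies all of them.

Suppose that a labeling violates $B$ arcs, and let $\sigma_T(r)$ be its entry at $(T,r)$. By Lemma 2, resampling one coordinate $j\notin J_T$ of a uniform seed changes $\sigma_T$ with probability at most $2B/(\kappa|\Omega|)$. Resampling all such coordinates in turn changes it with probability at most $2cB/(\kappa|\Omega|)$. Fix the best values for the resampled coordinates. This gives a function that depends only on $J_T$ and differs from $\sigma_T$ at no more than $2cB/\kappa$ seeds.

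Use these functions as a proof. Since shears are bijections, it is rejected at no more than $B+2qcB/\kappa$ seeds. For an unsatisfiable formula, therefore, $B\ge\gamma_1|\Omega|/(1+2qc/\kappa)$. □

## 2. APPLICATIONS

Write $\alpha(G)$ for the size of a largest independent set in $G$. We first pass to independent sets by the construction of [18].

LEMMA 7: There are constants $D$ and $\gamma>0$ for which the following problem is NP-hard. The input is an integer $a$ and a simple graph $G$ on $n$ ordered vertices, with an orientation of width at most $D$. Distinguish $\alpha(G)=a$ from $\alpha(G)\le a-\gamma n$.

PROOF: Let $(V,E)$ be the constraint graph of Theorem 1. The vertices of $G$ are the pairs $(e,\sigma)$, where $\sigma\in\Sigma^2$ is permitted on $e\in E$. Two pairs are adjacent if they give different labels to some vertex of $V$. Then $\alpha(G)$ is the largest number of arcs that can be satisfied together, and $n\le|\Sigma|^2|E|$. Take $a=|E|$.

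By Lemma 1, the relation on $E$ of sharing a vertex has bounded width. Adjacency in $G$ is contained in the product of this relation with the complete relation on $\Sigma^2$, so it has bounded width too. □

We shall also use the fact that inserting two new vertices into an edge raises $\alpha$ by exactly one [22].

### 2.1. Graphs with Three Pages or Two Queues

The next two lemmas use a method of [14]: each vertex is stretched into a path, so that different increasing relations act at different places.

LEMMA 8: A loopless digraph $(V,E)$ of width $D$ has a subdivision with a three-page embedding, constructible in polynomial time, such that:

(a) every arc becomes a path of even length at most $8D$;

(b) the two edges at each new vertex are on different pages;

(c) all edges at vertices of $V$ are on page 1.

PROOF: Partition $E$ into increasing relations $E_1,\dots,E_D$. Replace each arc $e=(u,v)\in E_j$ by the path

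$$u,\ (1,u,e),\ \dots,\ (2j-1,u,e),\ (2j,v,e),\ \dots,\ (1,v,e),\ v.$$

Call its $4j$ edges *links*. The first coordinate of a new vertex is its *level*, and the vertices of $V$ have level 0. Let $X$ be the set of vertices of odd level and $X'$ the set of vertices of even level. Order each by level, then by the vertex of $V$, then by the arc. Every link joins $X$ to $X'$.

The link from $(2j-1,u,e)$ to $(2j,v,e)$ has *type* 3. Any other link joins levels $l$ and $l+1$; it has type 1 if $l$ is odd, and type 2 if $l$ is even. The two links at a new vertex have different types, and all links at $V$ have type 2.

The links of each type can be listed so that their ends in $X$ and their ends in $X'$ are both nondecreasing. For types 1 and 2, this holds because only the level changes along a link. For type 3, it holds because the links from $E_j$ have their own pair of levels and $E_j$ is increasing. Subdivide every link once, and let $Y_i$ be the set of midpoints of the links of type $i$, in the order of this list.

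Place the five sets on disjoint arcs of a circle in the clockwise order

$$X,\quad Y_1,\quad Y_2,\quad X',\quad Y_3.$$

Let $X$ and $X'$ increase clockwise, and let each $Y_i$ increase counterclockwise. No two edges between the same pair of sets then cross. Assign pages as follows:

| Page | Edges at $X$ | Edges at $X'$ |
|---|---|---|
| 1 | $XY_1$ | $X'Y_2$ |
| 2 | $XY_2$ | $X'Y_3$ |
| 3 | $XY_3$ | $X'Y_1$ |

In each row, the two pairs of arcs are disjoint and do not alternate around the circle. So this is a three-page embedding. An arc of $E_j$ has become a path of length $8j$, and (b) and (c) can be read from the table. □

A *queue* is a set of edges of an ordered graph that contains no two edges $ab$ and $a'b'$ with $a<a'<b'<b$.

LEMMA 9: A loopless digraph of width $D$ has a subdivision whose edges form two queues, and in which every arc becomes a path of odd length at most $4D+1$. It can be constructed in polynomial time.

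PROOF: Replace $e=(u,v)\in E_j$ by the path

$$u,\ (1,u,e),\ \dots,\ (2j-1,u,e),\ (2j+1,v,e),\ \dots,\ (1,v,e),\ v.$$

Order all vertices by level, then by vertex, then by arc. The edges between consecutive levels form one class, and the remaining edges form the other. As before, each class can be listed with both ends nondecreasing, so each is a queue. □

THEOREM 2: There are an alphabet $\Sigma$ and constants $\Delta$ and $\epsilon>0$ such that the following problems are NP-hard on graphs of maximum degree at most $\Delta$ that are given with a three-page embedding:

(a) distinguishing satisfiable constraint graphs over $\Sigma$ from those in which every labeling violates at least a fraction $\epsilon$ of the constraints;

(b) given an integer $a$, distinguishing $\alpha(G)=a$ from $\alpha(G)\le a-\epsilon|V(G)|$.

The same holds for graphs that are given with a layout in two queues.

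PROOF: For (a), apply Lemma 8 or Lemma 9 to the graph of Theorem 1. Put the original constraint on one edge of each path, and equality on the others. The least number of violated constraints is unchanged, and the number of constraints grows by a bounded factor.

For (b), apply the lemmas to the graph of Lemma 7. In the three-page case, split one new vertex of each path into two consecutive points of the circle, one for each incident edge, and join them. The added edge crosses nothing, and by Lemma 8(b) no crossing arises within a page.

In both cases every edge has now received an even number of new vertices. So $\alpha$ rises by exactly half the total number of new vertices, while the number of vertices grows by a bounded factor. □

Unless P = NP, neither the three pages nor the two queues can be reduced in (b). Graphs with two pages are planar, as are graphs with one queue [19], and independent set has an approximation scheme on planar graphs [5].

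### 2.2. Multilayer Routing

LEMMA 10: Let $k\ge3$, and let $G$ be a simple graph on $n$ ordered vertices with an orientation of width $D$. In time polynomial in $n$ and $k$, one can construct an integer $b$ and $O(kD^2n)$ nets such that the largest number of nets routable on $k$ layers is $\alpha(G)+b$.

PROOF: Take the embedded subdivision of Lemma 8, and let $M\le8D^2n$ be its number of edges. For each vertex $v$ of $G$, add a vertex $v^*$ immediately clockwise from $v$, and put the *pendant* edge $vv^*$ on page 2. The result is a simple graph $G^+$ with a three-page embedding. Let $N$ be its number of vertices.

Say that two edges of $G^+$ *conflict* if they share a vertex and lie on different pages. Let $\Gamma$ be the graph of conflicts. By Lemma 8(b) and (c), $\Gamma$ is a subdivision of $G$ in which the edge $vv^*$ plays the role of $v$. By Lemma 8(a), each edge of $G$ has received an even number of new vertices in $\Gamma$. Hence

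$$\alpha(\Gamma)=\alpha(G)+M/2.$$

Expand each vertex of $G^+$ into a short arc of the circle, with a separate terminal for each incident edge. The edges thus become nets. Order the terminals so that two edges with a common vertex cross exactly when they conflict:

- At a new vertex of the subdivision, one of the two possible orders makes its two edges cross. Use that order.
- At a vertex $v$ of $G$, order the terminals of the edges on page 1 so that those edges do not cross. Put the terminal of $vv^*$ before them in the clockwise direction, so that $vv^*$ crosses them all.

Edges without a common vertex cross exactly when they did before. In particular, nets from the same page never cross.

At each vertex $x$ of $G^+$, add $k-1$ pairwise crossing nets, called *guards*, each beginning just before the arc of $x$ and ending just after it. A guard at $x$ crosses the other guards at $x$ and the edges incident with $x$, and nothing else. We claim that the optimum on $k$ layers is $\alpha(\Gamma)+(k-1)N$.

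Given an independent set of $\Gamma$, route each of its edges on the layer numbered by its page. The chosen edges at any vertex use at most one layer. The guards there can be routed on $k-1$ other layers.

Conversely, consider any routing. At a vertex where all guards are routed, no two routed edges conflict, since otherwise $k+1$ routed nets would cross pairwise. At any other vertex, all conflicts can be removed by discarding at most one edge: the pendant edge at a vertex of $G$, or either edge at a new vertex. Charge the discarded edge to a missing guard at that vertex. The remaining edges are independent in $\Gamma$, which proves the claim. Take $b=M/2+(k-1)N$. □

THEOREM 3: There is a constant $\epsilon>0$ such that, for every fixed $k\ge3$, it is NP-hard to approximate the topological planar routing problem on $k$ layers within a factor of $1-\epsilon/k$, even with unit weights.

PROOF: Apply Lemma 10 to the graph of Lemma 7. The optimum is $a+b=O(kn)$ in one case, and at most $a+b-\gamma n$ in the other. □

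The hard instances are not completely routable, so Theorem 3 is consistent with the algorithm of [23].

### 2.3. Covering Edges with $k$ Vertices

Another application of the greedy algorithm in [20] is to cover as many edges of a graph as possible with $k$ vertices, where $k$ is part of the input.

COROLLARY 1: Unless P = NP, this problem has no polynomial time approximation scheme on graphs of bounded degree with three pages, or with two queues.

PROOF: In Theorem 2(b), let $n=|V(G)|$ and $k=n-a$. In the first case, $k$ vertices cover all edges. In the second, every vertex cover has at least $k+\epsilon n$ vertices. Any $k$ vertices then miss at least $\epsilon n$ of the at most $\Delta n/2$ edges. □

## 3. ADDITIONAL ANALYSIS: TIGHTNESS OF THE GREEDY BOUND

By Lemma 1, bounded width survives a fixed number of parallel repetitions and the substitution of gadgets of constant size. Sharp hardness results can therefore be carried over to a bounded number of pages. We do this for Feige's reduction [17]. The *incidence graph* of a listed set system joins each set to its elements.

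THEOREM 4: For every $\epsilon>0$ there is an integer $p$ such that weighted maximum $k$-coverage, with $k$ part of the input, is NP-hard to approximate within $1-1/e+\epsilon$, even when the incidence graph is given with a $p$-page embedding.

PROOF: Let $(V,E)$ be the constraint graph of Theorem 1, and fix an integer $t$. Consider the following game. One player receives a uniform $a\in E^t$. The other receives a tuple $b\in V^t$, formed by choosing a random end of each arc of $a$. They win if the first gives a permitted pair of labels for each of its arcs, and the second gives labels for $b$ that agree with them.

For an unsatisfiable formula and $t=1$, the players win with probability at most $1-\gamma/2$. By Raz's parallel repetition theorem [24], for every $\eta>0$ there is a constant $t$ for which they win with probability at most $\eta$.

Fix $\ell\ge2$. Draw $b$ as in the game, and draw $a_1,\dots,a_\ell$ independently from the distribution of $a$ given $b$. Draw a uniform function $z:\Sigma^t\to\{1,\dots,\ell\}$. The elements of our set system are the outcomes $(b,a_1,\dots,a_\ell,z)$, weighted by their probabilities.

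There is a set $(a,\sigma)$ for each $a$ and each permitted answer $\sigma$ to $a$. It contains the elements such that, for some $i$, we have $a_i=a$ and $z(\sigma|_b)=i$. Here $\sigma|_b$ denotes the labels that $\sigma$ gives to $b$. Let $k=|E|^t$.

By Lemma 1, the relation formed by the possible pairs $(a,b)$ has bounded width. Each $a$ has a bounded number of sets, and each $b$ has a bounded number of elements. So the incidence relation has width at most some $p$ depending only on $t$ and $\ell$. Place the sets clockwise on one half of a circle, and the elements counterclockwise on the other. Each increasing relation is then a page.

If the formula is satisfiable, choose for each $a$ the answer given by a satisfying labeling. Every element is covered.

Suppose that the formula is unsatisfiable, and choose any $k$ sets. Let $\Lambda(a)$ be the set of answers chosen for $a$, so that $\mathbb E|\Lambda(a)|\le1$. Put $\Lambda_i=\{\sigma|_b:\sigma\in\Lambda(a_i)\}$. For any $W$, the probability that some $|\Lambda(a_i)|$ exceeds $W$ is at most $\ell/W$.

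For $i\ne j$, consider the event that $\Lambda_i$ meets $\Lambda_j$ while $|\Lambda(a_i)|,|\Lambda(a_j)|\le W$. Its probability is at most $W^2\eta$. To see this, let the first player receive $a_i$ and answer at random from $\Lambda(a_i)$. Let the second draw $a_j$ given $b$, and answer with the restriction of a random member of $\Lambda(a_j)$. On this event they win with probability at least $1/W^2$.

When the $\Lambda_i$ are pairwise disjoint, the probability over $z$ that the element is uncovered is $(1-1/\ell)^{\sum_i|\Lambda_i|}$. By Jensen's inequality, the uncovered weight is therefore at least

$$\left(1-\frac1\ell\right)^{\ell}-\frac{\ell}{W}-\ell^2W^2\eta.$$

Choose $\ell$, then $W$, and then $\eta$, so that this exceeds $1/e-\epsilon$. □

## 4. SUMMARY

We have shown that three pages, or two queues, suffice for the PCP theorem. As a consequence, unless P = NP, topological planar routing has no polynomial time approximation scheme on any fixed number $k\ge3$ of layers. Under the same assumption, the best ratio for maximum $k$-coverage on $p$ pages tends to the greedy ratio $1-1/e$ as $p$ grows.

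The constants in Theorems 1–3 are small, and we have not estimated them. Theorem 3 does not cover two layers, and the gap it gives decreases as $1/k$. One direction for further study is to obtain a single gap for all fixed $k\ge3$, and then to determine the best ratio for each $k$.
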